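# Competitive Checkpointing for Arbitrary Irreversible Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online checkpointing has been studied mainly for computations that have a single possible course. We consider a computation that moves in an arbitrary known directed graph while serving tasks that arrive online. The graph has $n$ states, its edges have length at least 1, and all states are within distance $m$ of the initial one. The algorithm may keep $k$ checkpoints, and is compared with the best offline route, which uses none.

We give a randomized algorithm whose competitive ratio against an oblivious adversary is $O((k+1)^2m^{1/(k+1)}\log n)$. For every fixed $k$, we prove that this is optimal up to a constant factor in the worst case over graphs, provided that $m\ge2^{k+1}$ and that $n\ge m^2$ is large enough. We also show that $\log_2n$ checkpoints give the ratio $O(\log^6n)$ whatever the edge lengths, while any polylogarithmic ratio requires $\Omega(\log n/\log\log n)$ checkpoints. Logarithmically many checkpoints thus give asymmetric task systems a polylogarithmic guarantee, as was known for symmetric ones.

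Finally, we apply these results to online recomputation in an arbitrary dependency graph. If each of its $N$ nodes can be computed in $T$ steps with $h$ pebbles, then $O(h\log(2hT))$ pebbles suffice to be $O(h\log N\log^2(2hT))$-competitive against an offline player with $h$ pebbles. The factor $h$ is unavoidable even if the online player has polynomially more pebbles.

## 1 Introduction and Notation

A long computation is steered by choices that cannot be taken back: which input to feed to a simulation, which intermediate result to overwrite, which branch of a search to enter. A choice may turn out to be wrong only much later, when some request cannot be met cheaply from the state that was reached. The usual protection is to save a few copies of the state, called *checkpoints*. A checkpoint placed just before the wrong choice makes the mistake cheap. However, only $k$ checkpoints fit in memory, and they must be placed before the mistake is known. This paper asks how well $k$ checkpoints can substitute for knowledge of the future.

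The question is best understood when the computation has one possible course. In the model of Ahlroth et al. [1] and Bringmann et al. [10], the checkpoints divide the elapsed time $t$ into intervals, and the longest interval bounds the cost of one rollback. Bar-On et al. [3] proved that the best length that can be guaranteed at all times is $(\ln4+o(1))t/k$. Among their motivations are interactive debugging and simulations with modified parameters, where the user returns many times and may continue differently each time.

Repeated requests on one timeline were studied by Bern et al. [6]. Their competitive ratios, for equal numbers of online and offline checkpoints, are polynomial in the length of the timeline. Other work treats walking backwards along a given path [5, 15], storage that is priced rather than bounded [13], and the recurrent states of language models [16, 18]. In all these settings there is only one route to each state. For general dependency graphs, Kirisame et al. [14] developed online eviction heuristics, with a guarantee for linear networks.

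We use the task systems of Borodin, Linial and Saks [9], and add checkpoints. A *system* is a directed graph on a set $X$ of $n\ge2$ states, with edge lengths at least 1 and an initial state $o$ from which every state is reachable. Its *depth* $m$ is the largest distance from $o$ to a state. A *task* is a function $c:X\to[0,\infty]$ that is not identically infinite. For example, a request to visit one of a given set of states is a task with values 0 and $\infty$.

A *$k$-checkpoint algorithm* has a working state and $k$ checkpoints, all initially equal to $o$. It may perform the following operations:

- move the working state along an edge, paying the length of the edge;
- copy the working state to a checkpoint, for free;
- replace the working state by a checkpoint, or *restart* it at $o$, for free.

When a task $c$ arrives, the algorithm performs any sequence of operations and then pays $c(x)$, where $x$ is its working state. It knows the system but not the future tasks, and the work needed to make its decisions is not charged.

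Let $\mathrm{OPT}$ be the least cost of an offline algorithm with no checkpoints. Offline algorithms with checkpoints are treated in Section 6. A randomized algorithm is *$R$-competitive* if, on every task sequence fixed in advance, its expected cost is at most $R\cdot\mathrm{OPT}$ plus a constant independent of the sequence.

Two simple limitations already appear on a star with unit edges leaving $o$. First, randomization is essential. Against a deterministic algorithm, each task can forbid $o$ and the $k+1$ states in memory. The algorithm then pays for every task, while one leaf serves $\lfloor(n-2)/(k+1)\rfloor$ consecutive tasks.

Second, some dependence on $n$ remains even with randomization. Name the leaves by the words of length $g$ over $2k+2$ letters, and let $g$ consecutive tasks prescribe the letters of a random word, one at a time. Each task forces a move with probability at least $1/2$, while the offline algorithm moves once. This gives the lower bound $g/2=\Omega(\log n/\log(k+2))$.

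Without checkpoints, there is a sharp difference between reversible and irreversible systems. For symmetric distances, Bartal et al. [4] obtained the first polylogarithmic ratio, and the worst-case randomized ratio is now known to be $\Theta(\log^2n)$ [11, 12]. For asymmetric distances there is an $O(n^2)$-competitive algorithm [9], and the ratio can be linear in $n$ even with randomization (the case $k=0$ of Theorem 5.1). We know of no earlier bounds for general systems with checkpoints.

In this paper we give an $O((k+1)^2m^{1/(k+1)}\log n)$-competitive algorithm for every system and every $k$. For fixed $k$ we prove a matching lower bound, valid when $m\ge2^{k+1}$ and $n\ge m^2$ is large enough. We then remove the dependence on the depth: $\lfloor\log_2n\rfloor$ checkpoints suffice for the ratio $O(\log^6n)$ on every system. This number of checkpoints is within a factor $O(\log\log n)$ of what any polylogarithmic ratio requires. As an application, we determine up to logarithmic factors the worst-case ratio of online pebbling on arbitrary acyclic graphs, when the online player has a logarithmic factor more pebbles.

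Several ingredients have known origins. Keeping one intermediate state for each length scale goes back to Savitch [17] and Bennett [5]. Combining algorithms recursively, while losing a factor of only $1+\epsilon$ at each level, comes from [4, 8]. The update rule in Section 2 is a discrete form of the entropic rule of [2, 12]. Comparing the sizes of directed balls with half the number of vertices is a standard device in graph decompositions, as in [7]. Our contribution is to let checkpoints take the place of the missing reverse edges, to construct suitable hierarchies in every directed graph, and to prove the lower bounds.

The paper proceeds as follows. Section 2 collects three basic observations. Section 3 describes a recursive algorithm that works with any suitable hierarchy of regions, and Section 4 constructs two such hierarchies. Section 5 proves the lower bound. Section 6 contains the applications, and Section 7 lists open problems.

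## 2 Basic Observations

Add an edge of length 1 from every other state to $o$, and let $d(x,y)$ be the distance from $x$ to $y$ in the resulting graph. An algorithm can go from $x$ to $y$ at cost at most $d(x,y)$, since it can simulate the new edges by restarting. A *walk* is any sequence of states $z_s,\dots,z_t$, and its *length* is $\sum_i d(z_i,z_{i+1})$.

**Property 1.** *For all tasks $c_1,\dots,c_t$ there is a walk $z_1,\dots,z_t$ whose length plus $\sum_ic_i(z_i)$ is at most $2\,\mathrm{OPT}$.*

*Proof.* Let $z_i$ be the state in which the optimal algorithm serves $c_i$. Each restart from a state other than $o$ is preceded by a move made since the previous restart. Charging 1 for such restarts therefore at most doubles the cost. ∎

Next we describe a rule for choosing among at most $\nu$ options, where switching to option $i$ has a *price* $\Delta_i>0$. Fix $0<\epsilon\le1$, and write
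$$\delta=\epsilon/\nu,\qquad K=\epsilon^{-1}\ln(1+\nu/\epsilon).$$
The rule maintains a probability vector $p$. Given costs $a_i\in[0,\infty]$, not all infinite, it replaces $p$ by
$$p_i'=\max\left\{0,\ (p_i+\delta)e^{\epsilon(\mu-a_i)/\Delta_i}-\delta\right\},\tag{1}$$
where $\mu\ge0$ is chosen so that $\sum_ip'_i=1$. Such a $\mu$ exists because the sum is continuous in $\mu$, is at most 1 at $\mu=0$, and tends to infinity.

Options of infinite cost receive probability 0. With the convention $0\cdot\infty=0$, the *charge* of the update is
$$\gamma=\sum_ip'_ia_i+\sum_i\Delta_i(p'_i-p_i)^+.\tag{2}$$

**Property 2.** *Cut any interval of updates into consecutive pieces. Assign to each piece $P$ an option $i(P)$ whose total cost $a(P)$ during $P$ is finite. Then the total charge over the interval is at most*
$$(1+\epsilon)^2\sum_P\bigl(a(P)+K\Delta_{i(P)}\bigr)+\frac1\epsilon\max_i\Delta_i.$$

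*Proof.* Consider one update. If $p_i'>0$, then (1) and $e^y\ge1+y$ give
$$\Delta_i(p_i-p_i')\ge\epsilon(p_i'+\delta)(a_i-\mu).$$
Since $a_i\ge0$, this implies
$$\Delta_i(p_i'-p_i)^+\le\epsilon(p_i'+\delta)\mu,\qquad p_i'a_i\le(p_i'+\delta)\mu+\frac{\Delta_i(p_i-p_i')}{\epsilon}.$$
Both inequalities also hold when $p_i'=0$. Put $\Psi(p)=\sum_i\Delta_ip_i$. Summing over $i$ and using $\sum_i(p_i'+\delta)\le1+\epsilon$, we get
$$\gamma\le(1+\epsilon)^2\mu+\frac{\Psi(p)-\Psi(p')}{\epsilon}.$$
Over the interval, the last term telescopes to at most $\max_i\Delta_i/\epsilon$.

It remains to bound the sum of the values $\mu$. For every option of finite cost, (1) gives
$$\mu\le a_i+\frac{\Delta_i}{\epsilon}\ln\frac{p_i'+\delta}{p_i+\delta}.$$
Apply this with $i=i(P)$ throughout $P$. The logarithms telescope to at most $\ln(1+1/\delta)$, so the values $\mu$ in $P$ sum to at most $a(P)+K\Delta_{i(P)}$. ∎

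The last observation is used in the lower bounds. Suppose that a run is divided into *slots*, and that certain intervals of slots, called *windows*, are pairwise nested or disjoint. Call a window *$\phi$-costly* if the algorithm pays during it at least $\phi$ times its number of slots.

**Property 3.** *If each slot lies in a $\phi$-costly window with probability at least $1/2$, then the expected total cost is at least $\phi/2$ times the number of slots.*

*Proof.* The maximal $\phi$-costly windows are disjoint. Hence the total cost is at least $\phi$ times the number of slots that they cover. ∎

## 3 A Recursive Algorithm

### 3.1 Hierarchies of regions

**Definition.** A *$(\lambda,\beta)$-hierarchy* is a finite rooted tree in which each node $v$ has a *region* $X_v\subseteq X$, a *base* $x_v\in X_v$, and a *price* $\Delta_v>0$, subject to the following conditions.

- **(H1)** The region of the root is $X$. The region of a leaf consists of its base alone.
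- **(H2)** The price of a non-root node $u$ is at most that of its parent. An algorithm that stores the bases of the proper ancestors of $u$ can visit, in order, the bases along any path from $u$ down to a leaf, at total cost at most $\Delta_u$.
- **(H3)** If $v$ is internal, every walk in $X_v$ of length $L$ can be cut into consecutive pieces, each contained in the region of a child of $v$. This can be done so that the prices of these children, counted once for each piece, sum to at most $\lambda L+\beta\Delta_v$.

Let the tree have height at most $H$, where $H\ge1$, and let each node have at most $\nu$ children, where $\nu\ge2$. We use the rule of Section 2 with $\epsilon=1/H$. Thus $K=H\ln(1+\nu H)\ge H$.

The algorithm $\mathrm{Follow}$ has a deterministic part and a randomized part.

In the deterministic part, each internal node keeps a probability vector on its children, initially uniform. When task $c_t$ arrives, every node $v$ computes a charge $\gamma_t(v)$, from the leaves upwards. A leaf has charge $c_t(x_v)$. An internal node performs update (1), using the prices of its children and taking their charges as the costs. Its own charge is then given by (2). If all its children have infinite charge, it leaves its vector unchanged and has infinite charge too.

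By (H3), every state of $X_v$ belongs to the region of some child. Hence every state is the base of a leaf, and the charge of the root is finite.

In the randomized part, each internal node keeps a pointer to a child, distributed according to its vector. Different nodes use independent coins. When $p$ changes to $p'$, a pointer at $u$ stays with probability $\min\{1,p'_u/p_u\}$. Otherwise it moves to a child $u'$ chosen with probability proportional to $(p'_{u'}-p_{u'})^+$. The new pointer has distribution $p'$, and it moves to $u'$ with probability exactly $(p'_{u'}-p_{u'})^+$.

Following the pointers from the root gives the *active path*. The algorithm stores the bases of its internal nodes as checkpoints, and uses the base of its leaf as the working state. If an update changes the active path, let $u$ be the highest node of the new path that was not on the old one. The algorithm rebuilds the path from $u$ downwards, using (H2). It then serves the task at the new leaf.

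### 3.2 Analysis of the algorithm

**Theorem 3.1.** *Given a $(\lambda,\beta)$-hierarchy, $\mathrm{Follow}$ uses at most $H$ checkpoints, and at most $H-1$ if the base of the root is $o$. Its competitive ratio is at most*
$$2e^2\max\Bigl\{1,\ 2\lambda HK\sum_{i=0}^{H-1}\beta^i\Bigr\}.$$

The proof rests on two propositions. The first bounds the cost by the charges. The second bounds the charges on every interval of time, which is needed because the offline algorithm may enter a region at any moment.

**Proposition 3.2.** *The expected cost of $\mathrm{Follow}$ on task $c_t$ is at most the charge of the root.*

*Proof.* Define random variables $Y_v$ from the leaves upwards. For a leaf, let $Y_v=c_t(x_v)$. For an internal node whose updated pointer is $u$, let $Y_v=Y_u+\Delta_u$ if the pointer has just moved, and $Y_v=Y_u$ otherwise.

By (H2), the actual cost is at most $Y_{\mathrm{root}}$. The pointer of $v$ is independent of the pointers below it. Induction and (2) therefore give $\mathbb E\,Y_v=\gamma_t(v)$ whenever this charge is finite. ∎

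Define $A_0=R_0=0$ and
$$A_j=\beta(A_{j-1}+K)+K,\qquad R_j=R_{j-1}+\lambda(A_{j-1}+K).$$

**Proposition 3.3.** *Let $v$ have height at most $j$. Let $z_s,\dots,z_t$ be a walk in $X_v$ of length $L$, with $C=\sum_{i=s}^tc_i(z_i)<\infty$. Then*
$$\sum_{i=s}^t\gamma_i(v)\le(1+\epsilon)^{2j}\,(C+R_jL+A_j\Delta_v).$$

*Proof.* For a leaf, the left-hand side equals $C$. For an internal node we use induction on $j$.

Cut the walk according to (H3). Let the piece $P$ have length $L_P$ and task cost $C_P$, and let it lie in the region of the child $u(P)$. By induction, the charges of this child during $P$ sum to at most
$$(1+\epsilon)^{2j-2}\bigl(C_P+R_{j-1}L_P+A_{j-1}\Delta_{u(P)}\bigr).$$
Now apply Property 2. The children have prices at most $\Delta_v$, and $1/\epsilon\le K$, so
$$\sum_{i=s}^t\gamma_i(v)\le(1+\epsilon)^{2j}\Bigl(C+R_{j-1}L+(A_{j-1}+K)\sum_P\Delta_{u(P)}\Bigr)+K\Delta_v.$$
Substituting $\sum_P\Delta_{u(P)}\le\lambda L+\beta\Delta_v$ gives the claim. ∎

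*Proof of Theorem 3.1.* The active path has at most $H$ internal nodes, and $o$ needs no checkpoint.

The recurrence gives $A_j+K\le2K\sum_{i=0}^j\beta^i$, and hence $R_H\le2\lambda HK\sum_{i<H}\beta^i$. Also $(1+\epsilon)^{2H}\le e^2$. Apply Proposition 3.3 to the root and the walk of Property 1, and then apply Proposition 3.2. The term $A_H\Delta_{\mathrm{root}}$ and the cost of building the first active path do not depend on the tasks. ∎

## 4 Upper Bounds

### 4.1 Any number of checkpoints

**Theorem 4.1.** *For every $k\ge0$, every system with $n$ states and depth at most $m$ has a randomized $k$-checkpoint algorithm with competitive ratio*
$$O\bigl((k+1)^2\,m^{1/(k+1)}\log n\bigr),$$
*where the implied constant is absolute.*

*Proof.* If $k\ge n-1$, the algorithm can store every state other than $o$ and is 1-competitive. Assume therefore that $H=k+1<n$, and put
$$b=\max\{2,(m+1)^{1/H}\}\le2m^{1/H}.$$

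A node of *type* $(j,y)$ has height $j$, base $y$, price $2b^{j+1}$, and region $\{z:d(y,z)<b^j\}$. If $j\ge1$, it has one child of type $(j-1,y')$ for each state $y'$ in its region. The root has type $(H,o)$.

Condition (H1) holds because $b^H>m$ and distinct states are at distance at least 1. Condition (H2) holds because going from the base of the parent through a node of height $j$ to a leaf costs less than
$$b^{j+1}+b^j+\dots+b\le2b^{j+1}.$$

For (H3), consider a walk of length $L$ in the region of a node $v$ of height $j$. Cut it greedily. A piece that starts at $y'$ continues as long as the walk remains in the region of the child $(j-1,y')$. Every piece except the last, together with the step that leaves it, has length at least $b^{j-1}$. Hence there are at most $1+L/b^{j-1}$ pieces. Each has price $2b^j$, for a total of at most $2bL+\Delta_v/b$.

We thus have a hierarchy with $\lambda=2b$, $\beta=1/b\le1/2$ and $\nu=n$, whose root has base $o$. Theorem 3.1 gives a $k$-checkpoint algorithm with ratio $O(bH^2\ln(1+nH))$, as claimed. ∎

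*Remark.* Nodes of equal type have equal probability vectors, so the deterministic part maintains only $O((k+1)n^2)$ numbers. Taking $k=\lceil\log_2m\rceil$ gives the ratio $O(\log^2(2m)\log n)$.

### 4.2 A bound independent of the depth

When the edge lengths vary widely, we cannot afford a checkpoint for every length scale. We instead let one checkpoint serve many scales, and choose it so that each level halves the number of states.

**Theorem 4.2.** *Every system with $n$ states has a randomized algorithm that uses $\lfloor\log_2n\rfloor$ checkpoints and is $O(\log^6n)$-competitive.*

Let $H=\lfloor\log_2n\rfloor$ and $q=2H+2$. Each node of the hierarchy will have a *radius* $\theta$, with the following guarantee: every state of its region is within distance $\theta$ from $o$ or from the base of a proper ancestor. The price of the node is $H\theta$. The root has region $X$ and radius $m$, and a node whose region is a single state is a leaf.

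Consider a node with radius $\theta$ and region $S$, where $|S|\ge2$. For $y\in S$, let $r(y)$ be the least number such that more than half of the states $z\in S$ satisfy $d(y,z)\le r(y)$. Choose as the base a state $x\in S$ minimizing $r(x)$, and write $r=r(x)\ge1$ and $f(z)=d(x,z)$. This choice has two consequences:

- **(a)** fewer than half of the states of $S$ satisfy $f(z)>r$;
- **(b)** for every $y\in S$, at most half of the states of $S$ satisfy $d(y,z)<r$.

Let $\theta_i=\theta/q^i$, and let $I\ge0$ be the least index with $\theta_{I+1}<2r$. Put $S_0=S$, and $S_i=\{z\in S:f(z)\le\theta_i\}$ for $i\ge1$. The children of the node are the nonempty sets of the following two kinds:

- for $0\le i<I$, the *ring* $\{z\in S_i:f(z)>\theta_{i+1}/2\}$, with radius $\theta_i$;
- for $y\in S_I$, the *ball* $\{z\in S_I:d(y,z)<r\}$, with radius $\theta_I$.

These radii satisfy the guarantee. For $S_0$ it is inherited, and for $S_i$ with $i\ge1$ it is provided by the base $x$.

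**Proposition 4.3.** *Every walk in $S$ of length $L$ can be cut into pieces, each contained in the region of a child, whose radii sum to at most $5qL+(1+1/H)\theta$.*

*Proof.* Define the *level* of a state as the largest $i\le I$ for which it belongs to $S_i$. A state of level $i<I$ satisfies $f>\theta_{i+1}$, and so belongs to ring $i$.

First cut the walk into *stretches*. A stretch that starts at a state of level $i<I$ continues as long as the walk stays in ring $i$. A stretch that starts at level $I$ continues as long as the walk stays in $S_I$. Let $N_i$ be the number of stretches that start at level $i$.

A stretch of level $i$ that is not the last of its level ends in one of two ways.

1. The walk leaves $S_i$. The next stretch then has level less than $i$.
2. We have $i<I$, and the walk reaches a state with $f\le\theta_{i+1}/2$. Before the next stretch of level $i$ begins, $f$ must climb across the band $[\theta_{i+1}/2,\theta_{i+1}]$.

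Let $U_i$ count the endings of the second kind. Then
$$N_i\le1+U_i+\sum_{i'<i}N_{i'}.\tag{3}$$
For a fixed band, these climbs are disjoint in time, and different bands are disjoint. By the triangle inequality, a step increases $f$ by at most its length. It follows that $\sum_iU_i\theta_{i+1}/2\le L$.

Multiply (3) by $\theta_i$ and sum over $i$. Writing $Z=\sum_iN_i\theta_i$, we obtain
$$Z\le\frac q{q-1}\,\theta+2qL+\frac Z{q-1}.$$
Since $q=2H+2\ge4$, this yields $Z\le(1+1/H)\theta+3qL$.

Finally, cut the stretches of level $I$ greedily into balls, as in the proof of Theorem 4.1. This creates at most $L/r$ additional pieces. Each has radius $\theta_I<2qr$, so the sum grows by at most $2qL$. ∎

*Proof of Theorem 4.2.* For $i<I$ we have $\theta_{i+1}/2\ge r$. By (a) and (b), every child therefore has at most $|S|/2$ states, and the tree has height at most $H$. A state lies in at most two rings, so we may take $\nu=3n$.

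Radii do not increase down the tree. A path from a non-root node $u$ to a leaf contains at most $H$ bases, and each can be reached at cost at most the radius of $u$. This proves (H2). Proposition 4.3 gives (H3) with $\lambda=5qH$ and $\beta=1+1/H$.

Thus $\lambda=O(H^2)$, $K=O(H\log n)$ and $\sum_{i<H}\beta^i\le eH$. Theorem 3.1 gives the ratio $O(H^5\log n)=O(\log^6n)$. ∎

## 5 A Matching Lower Bound

The idea is to make choices at $k+1$ different scales, and to test each choice only after a delay. Repairing a choice cheaply requires a checkpoint at the corresponding distance behind the working state. At every moment, one of the scales has no such checkpoint.

### 5.1 A system with delayed choices

Fix integers $k\ge0$, $b\ge2$ and $g\ge1$. Let $m=b^{k+1}$, and let $\Sigma$ be an alphabet of $2k+2$ letters. The states other than $o$ are the tuples
$$(p;\ u_0,v_0,\dots,u_k,v_k),\qquad p\in\mathbb Z_m,\quad u_j,v_j\in\Sigma^g.$$
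We call $p$ the *position*.

There is an edge of length $m$ from $o$ to every other state. All remaining edges have length 1 and advance the position by one. On entering a position divisible by $b^j$, the word $v_j$ is replaced by $u_j$, and $u_j$ is replaced by an arbitrary word. At other positions, these two words are unchanged.

There is one task in each slot $\tau=0,1,2,\dots$, and slot $\tau$ belongs to *round* $\lfloor\tau/g\rfloor$. For each scale $j=0,\dots,k$, divide the slots into consecutive windows of $b^j$ slots, and group these into *blocks* of $g$ windows. Block $a$ of scale $j$ then covers the rounds $ab^j,\dots,(a+1)b^j-1$. Give every window an independent uniformly random letter.

The task of a slot in round $r$ has cost 0 on the states that satisfy the following two requirements, and cost $\infty$ elsewhere.

- The position is $r\bmod m$.
- For each window ending in this slot, if it is the $i$-th window of a block of scale $j$, then the $i$-th letter of $v_j$ is the letter of the window.

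An offline algorithm pays $m$ to reach a suitable first state, and then pays 1 per round. On entering each block, it writes into $u_j$ the letters of the following block.

### 5.2 The cost of an online algorithm

**Theorem 5.1.** *The system above has depth $b^{k+1}$ and $1+b^{k+1}(2k+2)^{2g(k+1)}$ states. Every randomized $k$-checkpoint algorithm for it has competitive ratio at least $bg/2$.*

*Proof.* Take a number of rounds divisible by $b^k$. We show that every slot lies in a $b$-costly window with probability at least $1/2$. Property 3 then gives an expected cost of at least $bg/2$ per round, and the theorem follows by letting the number of rounds grow.

Fix a slot $\tau$ in round $r$. Condition on the history up to the moment at which the previous task was paid for, and call the working state and the checkpoints at that moment the *stored states*. The *lag* of a stored state with position $p$ is $(r-p)\bmod m$.

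The working state is either $o$ or has lag at most 1. There are only $k$ checkpoints, so for some $j\in\{0,\dots,k\}$,
$$\text{no stored state has lag strictly between }b^j\text{ and }b^{j+1}.\tag{4}$$
Let $W$ be the window of scale $j$ containing $\tau$. Suppose that it is the $i$-th window of block $a$, and that it ends in round $r'$. Put $\pi=(a-1)b^j$, so that
$$\pi+b^j\le r\le r'<\pi+2b^j.$$
The letter of $W$ has not appeared in any task yet, so it is still uniformly distributed.

Suppose that the algorithm pays less than $b^{j+1}$ during $W$. The state in which it serves the last task of $W$ is then obtained from a stored state along a path of some length $\ell<b^{j+1}$. This path cannot use an edge leaving $o$. Hence it starts at position $r'-\ell$ modulo $m$.

If $r'-\ell<\pi$, the starting state has lag $r-r'+\ell$. This number is greater than $r-\pi\ge b^j$ and at most $\ell<b^{j+1}$, contradicting (4).

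Therefore $\pi\le r'-\ell\le r'$, and the path starts after the relevant word was chosen. Its final word $v_j$ equals the word $u_j$ of the starting state if $r'-\ell<\pi+b^j$, and equals the word $v_j$ of that state otherwise. Since $r'-\pi<2b^j\le m$, the position of the starting state determines which case applies.

Each stored state can thus supply at most one value for the $i$-th letter of $v_j$. The letter of $W$ is among these at most $k+1$ values with probability at most $1/2$. In every other case the algorithm pays at least $b^{j+1}$ during the $b^j$ slots of $W$, and $W$ is $b$-costly. ∎

**Corollary 5.2.**

1. *Fix $k$. For $m\ge2^{k+1}$ and all sufficiently large $n\ge m^2$, the optimal ratio of randomized $k$-checkpoint algorithms, in the worst case over systems with at most $n$ states and depth at most $m$, is*
$$\Theta\bigl(m^{1/(k+1)}\log n\bigr).$$
*The implied constants and the threshold for $n$ depend only on $k$.*
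2. *A ratio polylogarithmic in $n$ on all systems with at most $n$ states requires $\Omega(\log n/\log\log n)$ checkpoints.*

*Proof.* For the first part, the upper bound is Theorem 4.1. For the lower bound, take $b=\lfloor m^{1/(k+1)}\rfloor$ and the largest $g$ with $1+m(2k+2)^{2g(k+1)}\le n$. Since $m\le\sqrt n$, we have
$$g=\Omega\Bigl(\frac{\log n}{(k+1)\log(k+2)}\Bigr).$$

For the second part, take $g=1$ and $b=\lfloor(n-1)^{1/(k+1)}/(2k+2)^2\rfloor$. If $k+1\le c\log n/\log\log n$, then $b\ge(\log n)^{1/c-3}$ for large $n$. The exponent can be made arbitrarily large by taking $c$ small. ∎

## 6 Applications to Recomputation

### 6.1 Online pebbling of arbitrary graphs

Suppose that the intermediate values of a computation form a directed acyclic graph with $N\ge2$ nodes, and that only a few values fit in memory. This is modeled by the black pebble game. A *step*, of cost 1, places a pebble on a node all of whose parents carry pebbles. Pebbles may be removed for free.

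The graph is known in advance. Nodes are requested one at a time, and each must carry a pebble before the next request is revealed. We compare an online player who has $k$ pebbles with an offline player who has $h$. Call the graph *$(h,T)$-computable* if each node can be pebbled from scratch with $h$ pebbles in at most $T$ steps.

**Theorem 6.1.** *For every $(h,T)$-computable graph and every integer $\ell\ge1$, there is a randomized online player with $(\ell+1)h$ pebbles whose competitive ratio against $h$ pebbles is*
$$O\bigl(\ell^2(hT)^{1/\ell}\,h\log N\bigr).$$
*In particular, $O(h\log(2hT))$ pebbles give the ratio $O(h\log N\log^2(2hT))$.*

*Proof.* Form a system whose states are the sets of at most $h$ nodes, with initial state $\emptyset$. There is an edge of length 1 from $S$ to $S'\cup\{v\}$ whenever $S'\subseteq S$, $|S'|<h$, and $S'$ contains the parents of $v$. There is also an edge of length $hT$ from $\emptyset$ to every state. A request for $v$ is the task that costs 0 on the sets containing $v$ and $\infty$ on the others.

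This system has at most $(N+1)^h$ states and depth at most $hT$. By postponing removals until just before the next step, the offline player becomes an algorithm with no checkpoints and the same cost.

Run the algorithm of Theorem 4.1 with $\ell-1$ checkpoints. Keeping its checkpoints and its working state pebbled takes at most $\ell h$ pebbles. To traverse a long edge, pebble the nodes of the target set one at a time, using $h$ further pebbles and at most $hT$ steps. ∎

The offline player has an advantage that extra memory does not offset: while it scans some data once, it can prepare the answers to many future requests. The next theorem uses this to show that the factor $h$ is necessary. Its second part shows that a power of $T$ is also necessary when memory is scarce.

**Theorem 6.2.** *Let $k\ge h\ge4$ and $T\ge4kh$. Each of the following bounds holds on some $(h,T)$-computable graph with in-degrees at most 2 and at most $kT$ nodes, for every randomized online player with $k$ pebbles.*

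1. *The competitive ratio against $h$ pebbles is at least $(h-2)/8$.*
2. *If $k\le h^2/48$, the ratio is $\Omega\bigl((h^2/k)\,(T/h^2)^{h/(6k)}\bigr)$.*

*Proof of part 1.* Take a directed path consisting of $2k$ segments of $h$ nodes each. Add $2k$ *chains*, each a path of $2k$ new nodes, where the $i$-th node of each chain also has the last node of segment $i$ as a parent. The graph has $2kh+4k^2\le kT$ nodes. Any node can be pebbled with three pebbles in at most $2kh+2k\le T$ steps.

An episode requests the last nodes of $h-2$ independently and uniformly chosen chains. The offline player traverses the main path once and advances along all the chosen chains as it goes. This takes $h$ pebbles and at most $4kh$ steps.

Consider the online player just after it has served the previous request. With probability at least $1/2$, it has no pebble on the next requested chain. It must then have a pebble on the end of every segment at some time. At least $k$ segments contain no pebble, so this takes at least $kh$ steps. The expected cost of an episode is therefore at least $(h-2)kh/2$. Repeating episodes proves the bound. ∎

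*Proof of part 2.* Put
$$w=\lfloor h/2\rfloor,\qquad J=\lceil2k/w\rceil,\qquad g=\lfloor h/(8J)\rfloor,\qquad b=\bigl\lfloor(T/h^2)^{h/(6k)}\bigr\rfloor.$$
The assumptions give $h\ge48$, $J\le6k/h$, $g\ge1$ and $g\ge h^2/(96k)$. If $b<3$, the claim follows from part 1. Assume that $b\ge3$, and write $D_j=gb^j$.

Take $w$ disjoint directed paths, called *lines*, with positions $1,\dots,2D_J$. An episode has rounds $r=D_J,\dots,2D_J-1$, which serve as the slots. For each $j=0,\dots,J-1$, divide the rounds into consecutive windows of $b^j$ rounds. A window of scale $j$ that lies in $[aD_j,(a+1)D_j)$ has *reading position* $\pi=(a-1)D_j$.

For every window, add $2k$ chains of $w$ new nodes each. The $i$-th node of such a chain also has position $\pi$ of line $i$ as a parent. At the end of the window, request the last node of one of its chains, chosen uniformly and independently.

There are at most $2D_J$ windows, and $b^J\le T/h^2$. Hence the graph has at most $6kwD_J\le kT$ nodes. Each node can be pebbled with three pebbles in at most $w(2D_J+1)\le T$ steps.

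The offline player advances along all lines together, and is at position $r$ in round $r$. At each reading position it computes the chains that will be requested, and keeps their last nodes until they are needed. It holds at most $2g$ such nodes for each scale, so it uses at most $w+2gJ+1\le h$ pebbles. An episode costs it at most $4wD_J$ steps.

Now condition on the online player's history at the start of round $r$. The $J$ ranges of positions $(r-D_{j+1},r-D_j]$ are disjoint. One of them contains at most $k/J\le w/2$ pebbles on the lines, so at least $w/2$ lines have no pebble in this range. Let $W$ be the window of that scale $j$ containing $r$. Its reading position satisfies $r-2D_j<\pi\le r-D_j$.

With probability at least $1/2$, the chain that will be requested at the end of $W$ currently carries no pebble. The player must then have a pebble at position $\pi$ of every line at some time before $W$ ends. On each of the $w/2$ lines above, this takes at least
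$$D_{j+1}-2D_j=(b-2)gb^j$$
steps. Thus $W$ is $\phi$-costly with $\phi=w(b-2)g/2$.

By Property 3, the expected cost of an episode is at least $w(b-2)gD_J/4$. Repeating episodes gives the ratio $(b-2)g/16$, which is of the claimed order. ∎

*Remark.* When $\log T\le h\le T^{1/3}$, part 2 shows that a ratio of $h\cdot\mathrm{polylog}(T)$ requires $\Omega(h\log T/\log\log T)$ pebbles, already on graphs of size polynomial in $T$. In this range, the memory used in Theorem 6.1 is optimal up to a factor $O(\log\log T)$.

### 6.2 Offline algorithms with checkpoints

A similar reduction lets the offline algorithm in Section 1 have checkpoints of its own.

**Corollary 6.3.** *Let $h,\ell\ge1$. Every system with $n$ states and depth at most $m$ has a randomized algorithm with $\ell(h+1)$ checkpoints that is $O(\ell^2(hm)^{1/\ell}h\log n)$-competitive against offline algorithms with $h$ checkpoints.*

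*Proof.* Take as new states the sets $Z\subseteq X\setminus\{o\}$ of size at most $h+1$, starting from $\emptyset$. For every original edge $(x,y)$ with $x\in Z\cup\{o\}$, add edges of the same length from $Z$ to the new states contained in $Z\cup\{y\}$. The cost of a task at $Z$ is its minimum on $Z\cup\{o\}$.

The new system has at most $n^{h+1}$ states and depth at most $(h+1)m$. An offline algorithm with $h$ checkpoints gives an algorithm for it with no checkpoints and no greater cost. Apply Theorem 4.1 with $\ell-1$ checkpoints, and store the $\ell$ sets that it uses in $\ell(h+1)$ checkpoints of the original system. ∎

## 7 Concluding Remarks and Open Problems

We determined, up to a constant factor, the worst-case competitive ratio obtainable with any fixed number of checkpoints, for $m\ge2^{k+1}$ and large $n\ge m^2$. We also showed that logarithmically many checkpoints give a polylogarithmic ratio on every system.

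Some gaps remain. For growing $k$, the bounds in Corollary 5.2 differ by a factor $O((k+1)^3\log(k+2))$, and the exponent 6 in Theorem 4.2 is unlikely to be optimal. In the pebbling application, our algorithm needs the graph in advance and maintains $N^{O(h)}$ numbers. It would be interesting to know whether comparable guarantees are possible for graphs that are revealed online, or for deterministic pebbling algorithms, to which the star example of Section 1 does not apply.
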